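# A Short Regret Analysis for Distributed Online Learning in Social Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the main theorem of Tekin, Zhang and van der Schaar, which bounds the regret of the distributed recommendation algorithm CBMR-d by order $T^{(2\alpha+d)/(3\alpha+d)}\log T$. The theorem is false as printed: with the stated parameters, the regret can be linear. We prove it after two amendments, and show that it fails if either is omitted. The control functions are evaluated at the horizon and rounded, and one constant uses the largest possible revenue in place of the largest expected revenue. The model, the rules of the algorithm, the benchmark and the rate are unchanged, and the numerical constants improve. The proof consists of a counting argument, one maximal inequality, and one elementary comparison used twice. It also covers the companion algorithm CBMR-ind.

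**Index Terms:** Cooperative contextual bandits, distributed recommender systems, regret.

## I. Introduction

A seller in a network can earn commissions by displaying the items of its neighbors. To decide whether this is worthwhile, it must estimate the value of a neighbor whose inventory is hidden and who is still learning. The algorithm CBMR-d of Tekin, Zhang and van der Schaar [1] first trains the neighbor, then measures the neighbor's performance, and then exploits. The main result of [1], its Theorem 1, is an explicit sublinear regret bound for this algorithm.

That statement cannot be proved verbatim, because it has counterexamples. We prove it with the following two amendments.

1. **The control functions are evaluated at the horizon $T$** instead of the current time $t$, and rounded. CBMR-d already takes $T$ as an input. The original functions can give linear regret (Proposition 1), and rounding them up does not restore the claimed rate (Proposition 2).
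2. **The estimation term is scaled by the largest possible revenue** from one user, instead of the largest expected revenue. Without this change, no algorithm satisfies the bound (Proposition 3).

The proof rests on one observation: if all estimation errors lie in an interval of length $w$, then choosing the largest estimate loses at most $w$. We apply it first to the called agents and then to the caller.

Section II discusses earlier work, and Section III sets up the model. Section IV contains the regret bounds and their complete proofs. Section V gives the counterexamples, which those proofs do not use. Section VI concludes.

## II. Related Work

The only earlier analysis of CBMR-d that we know is the one in [1]. It refers its main probabilistic steps to companion work on cooperative contextual bandits (see [2]). We keep its count of training and exploration slots and replace the rest, as summarized in Table I.

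| | Analysis in [1] | This paper |
|---|---|---|
| Exploitation slots | Split using two time-dependent families of suboptimal actions | One bound for every slot |
| Non-identical samples | Two artificial i.i.d. processes per estimate | One maximal inequality |
| Mistakes of called agents | Counted separately | Covered by the same error variable |
| Auxiliary parameters | $\theta$ and $a_1$, under a constraint | None |

*Table I: Comparison of the two analyses.*

The closest later work treats two-level bandits without contexts. Donahue et al. [3] study a leader who waits for a learning follower before forming its estimates, which is also the effect of our first amendment. They show that overlapping exploration phases can cause linear regret. A related failure, in the absence of training, appears in [2, Theorem 3]. Our Proposition 1 shows that an overlap survives the training schedule of [1]. Kao, Wei and Subramanian [4] obtain near-optimal regret with a different, optimistic algorithm, by charging the follower's errors to the leader's estimates. Neither [3] nor [4] proves a bound for CBMR-d.

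Our tools are standard. Explore-first analysis and uniform discretization are textbook material [5]. The supermartingale argument in Lemma 2 is classical [6], [7] and is surveyed in [8].

## III. Problem Formulation

We use the model of [1]. There are $M$ agents with disjoint inventories $\mathcal F_j$, and each shows $N$ items to each of its users. We have $N\le|\mathcal F_j|\le F_{\max}$. When a user of agent $i$ buys item $f$, agent $i$ earns the price $p_f$ if $f\in\mathcal F_i$, and the commission $c_{i,j}>0$ if $f\in\mathcal F_j$ with $j\ne i$. Logarithms are natural.

### A. Users, actions and purchase probabilities

In slot $t$, a user with context $x_i(t)\in[0,1]^d$ arrives at each agent $i$. The context sequences are fixed but arbitrary. Users within a slot are served one after another. Given the past and the displayed set $\mathcal N$, a user with context $x$ buys $f\in\mathcal N$ with probability $q_f(x,\mathcal N)$. The purchases of one user may be dependent, and agents learn from realized purchases.

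**Assumption 1.** For $f\in\mathcal F_j$, the probability $q_f(x,\mathcal N)$ depends on $\mathcal N$ only through $\mathcal N\cap\mathcal F_j$ and the number of items from each inventory. Moreover,
$$|q_f(x,\mathcal N)-q_f(x',\mathcal N)|\le L\|x-x'\|^\alpha .$$

An *action* $k$ of agent $i$ specifies a set $\mathcal F_i(k)$ of its own items and a number $m_j(k)$ of items to request from each $j\neq i$, with $N$ items in total. Put $m_i(k)=|\mathcal F_i(k)|$ and $\boldsymbol m(k)=(m_1(k),\dots,m_M(k))$. Each agent $j\ne i$ with $m_j(k)>0$ is *called*. It receives the context and $\boldsymbol m(k)$, and returns a set $a\subset\mathcal F_j$ of size $m_j(k)$.

Let $\mathcal L_i$ be the set of actions, and $\tilde{\mathcal L}_i$ the set of actions that call some agent. Define
$$B=\binom{F_{\max}}{\lceil F_{\max}/2\rceil},\qquad Z_i=|\mathcal L_i|+|\tilde{\mathcal L}_i|B,$$
and, for $k\in\tilde{\mathcal L}_i$,
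$$b_k=\max_{j\text{ called}}\binom{F_{\max}}{m_j(k)}\le B .$$

### B. Objective, rewards and the regret

Let $\pi_{j,a}(x)$ be the expected number of items sold from the set $a$ returned by $j$. We suppress its dependence on $\boldsymbol m(k)$. By Assumption 1, the answer of one agent does not affect the expected sales of another. The best expected revenue under action $k$ is therefore
$$\mu_k(x)=\sum_{f\in\mathcal F_i(k)}p_f\,q_f(x,\mathcal N)+\sum_{j\text{ called}}c_{i,j}\max_a\pi_{j,a}(x),\tag{1}$$
where $\mathcal N$ is any set compatible with $k$.

Let $\rho_t$ be the expected revenue of agent $i$ from its user in slot $t$, given the set actually displayed. The regret is
$$R^i(T)=E\sum_{t=1}^T\Big(\max_k\mu_k(x_i(t))-\rho_t\Big).$$
We call each summand the *loss* of its slot. We use two revenue scales:
$$Y_R=\sup_x\max_k\mu_k(x),\qquad Y=\max_k\Big(\sum_{f\in\mathcal F_i(k)}p_f+\sum_{j\ne i}c_{i,j}m_j(k)\Big).$$
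Every loss lies in $[0,Y_R]$, every realized revenue lies in $[0,Y]$, and $Y_R\le Y$.

## IV. Contextual Partitioning Algorithms and Their Regret

### A. Definition of CBMR-d

The context space is divided into $m_T^d$ cubes of side $1/m_T$, called *cells*. All statistics are kept separately for each cell. The algorithm has an observation quota $n(t)$, and a training quota $n_k(t)$ for each $k\in\tilde{\mathcal L}_i$.

* **Serving an own user.** Agent $i$ keeps the sample mean $\bar r_k$ of its revenue over the non-training plays of each action $k$. An action is *pending* if its training quota is unmet or if $\bar r_k$ has fewer than $n(t)$ observations. If some action is pending, the agent plays one. This play is *training* if that action's training quota is unmet, and *exploration* otherwise. If no action is pending, the agent *exploits* by playing a maximizer of $\bar r_k$.
* **Answering a call.** For each vector $\boldsymbol m$ and each possible answer $a$, agent $j$ keeps the sample mean $\bar\pi_{j,a}$ of the number of items sold. It pools observations over callers and may include its own users. It returns an answer with fewer than $n(t)$ observations if there is one, and a maximizer of $\bar\pi_{j,a}$ otherwise.

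Ties may be broken arbitrarily. Each sample mean has its own observation count, although the pseudocode of [1] uses one symbol for two of these counts.

Put
$$\gamma=\frac1{3\alpha+d},\qquad z=2\alpha\gamma,\qquad \phi=z+\gamma d=1-\frac z2,\qquad D(t)=t^z\log t .$$
The control functions of [1] are $D_1=D_3=D$ and $D_{2,k}=b_kD$. They correspond to
$$n(t)=\lfloor D(t)\rfloor+1,\qquad n_k(t)=\lfloor b_kD(t)\rfloor+1.\tag{2}$$
With $m_T=\lceil T^\gamma\rceil$ and $\beta_2=\sum_{t\ge1}t^{-2}$, Theorem 1 of [1] asserts that
$$\begin{aligned}R^i(T)\le{}&T^\phi\Big(\frac{4(Y_R(Ld^{\alpha/2}+1)+1)}{\phi}+2^dY_RZ_i\log T\Big)+\frac{2^{d+2}Y_R|\tilde{\mathcal L}_i|\beta_2}{z}\,T^{1-z}\\&+2^dY_R\big(2|\tilde{\mathcal L}_i|\beta_2+|\mathcal L_i|\big)T^{\gamma d}+2Y_RB\beta_2 .\end{aligned}\tag{3}$$
In place of (2), we let all agents use the constant quotas
$$n(t)=n,\qquad n_k(t)=b_kn,\tag{4}$$
where $n$ is a positive integer. In the notation of [1], this means $D_1=D_3=n-1$ and $D_{2,k}=b_kn-1$.

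### B. Analysis of the regret of CBMR-d

Fix an agent $i$ and a cell $I$, and assume (4).

**Lemma 1.** *Agent $i$ trains or explores at most $Z_in$ times in $I$. In each of its non-training plays in $I$, every called agent has at least $n$ observations of each possible answer, and hence returns a maximizer of $\bar\pi_{j,a}$.*

*Proof.* The quotas sum to $n|\mathcal L_i|+n\sum_{k\in\tilde{\mathcal L}_i}b_k\le Z_in$. An agent called under $k$ has at most $b_k$ possible answers, so it initially lacks at most $b_kn$ observations. Each of the $b_kn$ training calls supplies a missing observation, as long as one remains. ∎

Consider the means $\bar r_k$ of agent $i$ in $I$, together with all means $\bar\pi_{j,a}$ used to answer its calls in $I$. Since $M-1\le|\tilde{\mathcal L}_i|\le Z_i$, their number is
$$K\le|\mathcal L_i|+(M-1)|\tilde{\mathcal L}_i|B\le Z_i^2 .$$
The *noise* of an observation is its value minus its conditional expectation given the past and the displayed set. We normalize it by dividing by the range of the observation, which is $Y$ for $\bar r_k$ and $m_j(k)$ for $\bar\pi_{j,a}$.

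Let $\epsilon$ be the largest absolute average of the normalized noise in any of these $K$ means, at any time when that mean has at least $n$ observations. Set $\epsilon=0$ if there is no such time.

**Lemma 2.** $E[\epsilon]\le\sqrt{\log(3Z_i)/n}$.

*Proof.* We use two classical facts.

* Hoeffding's lemma [6]: if $X\in[0,1]$, then $E\,e^{\lambda(X-EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.
* Ville's inequality [7]: a nonnegative supermartingale starting at $1$ ever reaches $c$ with probability at most $1/c$.

Fix one mean and $v>0$. After $u$ users have been served in the whole system, let $s_u$ be the observation count of this mean and $S_u$ its total normalized noise. Whether a user contributes to the mean is decided before that user buys. So, by Hoeffding's lemma, both processes $\exp(\pm4vS_u-2v^2s_u)$ are supermartingales.

If $s_u\ge n$ and $|S_u|\ge vs_u$, one of the two is at least $e^{2nv^2}$. Ville's inequality and a union bound give $P(\epsilon\ge v)\le2Ke^{-2nv^2}$. Hence
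$$2n(E\epsilon)^2\le E[2n\epsilon^2]\le\int_0^\infty\min\{1,2Ke^{-y}\}\,dy=\log(2eK)\le2\log(3Z_i).\qquad∎$$

The next lemma holds on every sample path. Let $\delta=L(\sqrt d/m_T)^\alpha$, which bounds the variation of each purchase probability over $I$.

**Lemma 3.** *Every exploitation slot of agent $i$ in $I$ has loss at most $Y(4\delta+6\epsilon)$.*

*Proof.* We use the following fact twice.

> $(\ast)$ If all errors $\bar v_a-v_a$ lie in one interval of length $w$, then any maximizer $\hat a$ of $\bar v$ satisfies $v_{\hat a}\ge\max_av_a-w$.

Indeed, $v_a-v_{\hat a}\le(\bar v_{\hat a}-v_{\hat a})-(\bar v_a-v_a)\le w$ for every $a$.

Define $\underline\pi_{j,a}$ and $\underline\mu_k$ by replacing every purchase probability in $\pi_{j,a}$ and in (1) by its infimum over $I$. For $x\in I$,
$$0\le\pi_{j,a}(x)-\underline\pi_{j,a}\le m_j(k)\delta,\qquad 0\le\mu_k(x)-\underline\mu_k\le Y\delta .\tag{5}$$
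Put $w=\delta+2\epsilon$.

*The called agents.* Consider any non-training play of an action $k$ in $I$, say in slot $s$. By Lemma 1, (5) and the definition of $\epsilon$, each called agent $j$ has
$$-m_j(k)\epsilon\le\bar\pi_{j,a}-\underline\pi_{j,a}\le m_j(k)(\delta+\epsilon)\quad\text{for all }a .$$
By $(\ast)$, its answer maximizes $\underline\pi_{j,a}$ to within $m_j(k)w$. Weighting by $c_{i,j}$, summing, and adding the revenue from the own items gives the first inequality in
$$\underline\mu_k-Yw\le\rho_s\le\underline\mu_k+Y\delta .\tag{6}$$
The second follows from $\rho_s\le\mu_k(x_i(s))$ and (5).

*The caller.* In an exploitation slot $t$, every $\bar r_k$ averages at least $n$ revenues whose conditional expectations satisfy (6). Thus
$$-Y(w+\epsilon)\le\bar r_k-\underline\mu_k\le Y(\delta+\epsilon)\quad\text{for all }k .\tag{7}$$
This interval has length $2Yw$. By $(\ast)$, the chosen action maximizes $\underline\mu_k$ to within $2Yw$. Applying (6) to slot $t$ gives $\rho_t\ge\max_k\underline\mu_k-3Yw$. By (5), the loss is at most $3Yw+Y\delta=Y(4\delta+6\epsilon)$. ∎

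The three lemmas yield the regret bound.

**Theorem 1.** *Under Assumption 1, let all agents run CBMR-d with $m_T=\lceil T^\gamma\rceil$ and the quotas (4), where $n=\max\{1,\lfloor D(T)\rfloor\}$. Then, for every agent $i$ and every $T\ge1$,*
$$R^i(T)\le T^{\frac{2\alpha+d}{3\alpha+d}}\Big(4Y(Ld^{\alpha/2}+1)+2^dY_RZ_i\log T\Big).\tag{8}$$

*Proof.* Charge $Y_R$ to each slot counted in Lemma 1. Charge every slot the bound of Lemma 3 for its own cell, and take expectations using Lemma 2. For any $n$ and $m_T$, this gives
$$R^i(T)\le Y_RZ_in\,m_T^d+YT\Big(4Ld^{\alpha/2}m_T^{-\alpha}+6\sqrt{\log(3Z_i)/n}\Big).\tag{9}$$

We may assume $T^{z/2}>\max\{4,\,2^dZ_i\log T\}$, since otherwise (8) follows from $R^i(T)\le Y_RT$. As $z/2<1/3$, we then have $T>64$, $\log T>4$ and $3Z_i<T^{1/3}$. In particular $D(T)>4$, so $\frac34D(T)\le n\le D(T)$. Therefore
$$n\,m_T^d\le2^dT^\phi\log T,\qquad m_T^{-\alpha}\le T^{-z/2},\qquad6\sqrt{\log(3Z_i)/n}\le4T^{-z/2}.$$
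Substituting these into (9) proves (8). ∎

The bound (8) implies (3) with the first occurrence of $Y_R$ replaced by $Y$. It also removes the factor $1/\phi$ and all three lower-order terms.

**Remark 1.** The order statement in [1] omits the factor $\log T$. That order is attained by taking $n=\lceil T^z\rceil$ in (9):
$$R^i(T)\le T^\phi\Big(2^{d+1}Y_RZ_i+4YLd^{\alpha/2}+6Y\sqrt{\log(3Z_i)}\Big)=O(Z_iT^\phi).$$

### C. Definition of CBMR-ind

Suppose now that $q_f(x,\mathcal N)=q_f(x)$. CBMR-ind keeps one sample mean of sales for each *arm*. An arm is an own item, or a request $(j,r)$ for $r\le N$ items from agent $j$. Each action is thus a set of arms.

With constant quotas, the first $\binom{F_{\max}}r n$ uses of $(j,r)$ are training, and later uses are recorded. While some arm has fewer than $n$ recorded observations, the agent plays an action containing such an arm. Otherwise it maximizes the sum of the arm means, weighted by prices and commissions. A called agent gives priority to items with fewer than $n$ observations, and fills the remaining places with the items of largest mean. Put
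$$Z_i'=|\mathcal F_i|+(M-1)N+(M-1)\sum_{r=1}^N\binom{F_{\max}}r .$$

### D. Analysis of the regret of CBMR-ind

The same argument gives the correspondingly amended form of [1, Theorem 2].

**Theorem 2.** *With $n$ and $m_T$ as in Theorem 1, CBMR-ind satisfies (8) with $Z_i'$ in place of $Z_i$.*

*Proof.* The quotas in a cell sum to $Z_i'n$, and every non-exploitation slot advances an unmet quota. Training $(j,r)$ gives every item of $j$ at least $n$ observations. Indeed, if $r<F_{\max}$ there are at least $F_{\max}n$ training calls, and if $r=F_{\max}$ each call displays all items of $j$. This gives Lemma 1.

Lemma 2 applies to the arm means of $i$ and the item means of the other agents, which number at most $Z_i'$.

In Lemma 3, let $\bar\pi_{j,a}$ be the sum of the item means over $a$, and let $\bar r_k$ be the weighted sum of the arm means. The first step, and hence (6), is unchanged. That step also shows that, in exploitation, the mean of arm $(j,r)$ minus $\max_a\underline\pi_{j,a}$ lies in $[-r(w+\epsilon),\,r(\delta+\epsilon)]$. The mean of an own item $f$ minus $\inf_I q_f$ lies in $[-\epsilon,\delta+\epsilon]$. Weighting and summing gives (7), and the rest of the proof is identical. ∎

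## V. Performance Under the Original Statement

All examples in this section have $M=2$, $N=1$ and context-independent purchase probabilities, so Assumption 1 holds for every $L$ and $\alpha$. Let $k$ be the action by which agent 1 calls agent 2.

In Propositions 1 and 2, specified users of agent 1 have context $(0,\dots,0)$, and all other users have context $(1,\dots,1)$. These points lie in different cells when $T\ge2$. All counts refer to the first cell. We draw in advance the i.i.d. responses to the successive showings of each item there.

### A. The original control functions

Under (2), the caller and the called agent explore at the same moments. The caller can then end up measuring only bad items.

**Proposition 1.** *For every $\alpha$ and $d$, there is a fixed instance with $Y=1$ on which CBMR-d with the quotas (2) has $\liminf_{T\to\infty}R^1(T)/T>0$.*

*Proof.* Agent 1 has one item of price $2/3$, which always sells. Agent 2 has $F_{\max}=3$ items, each with price and commission $1$. Its item $g$ sells with probability $3/4$, and its two *bad* items never sell. All users of agent 1 are in the first cell. Let $\tau_r$ be the first slot with $D(t)\ge r$.

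*The schedule.* The three quotas of agent 1 sum to at most $5D(t)+3=o(t)$. Hence, for large $t$, the interval $(t/2,t]$ contains an exploitation slot, at which all quotas are met. Quotas rise only when $3D$ passes an integer. Since $D(t+1)-D(t)\to0$, these rises are eventually at least four slots apart and add at most one to each quota. So, from a deterministic time on, each rise is served before the next.

Consequently there is a constant $r_0\ge1$ with the following property. If $r\ge r_0$ and $k$ has not yet been exploited, then exactly $3r$ training calls and $r$ exploration calls precede $\tau_r$. The next two calls are one training call and the only exploration call in $[\tau_r,\tau_{r+1})$.

*The called agent.* Let $A$ be the event that $g$ sells at its first showing and at none of its next $\tau_{r_0}$ showings. Its probability is positive and independent of $T$. On $A$, once $g$ has been shown, it is the only item of agent 2 with a positive mean. Bad items are therefore shown only to meet the quota.

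Before $\tau_r$, each bad item has thus been shown at most $r$ times, and $g$ at least $4r-2r\ge r+1$ times. At $\tau_r$ the quota becomes $r+1$, so both bad items are below it and $g$ is not. The next two calls receive bad items, and the exploration call earns nothing.

*The caller.* On $A$, as long as $k$ has not been exploited, its recorded revenues therefore total at most $1$. Any exploitation slot has $t\ge4$, so $D(t)>1$ and $\bar r_k$ has at least two observations. Thus $\bar r_k\le1/2<2/3$, and by induction $k$ is never exploited.

On $A$, agent 1 shows its own item in all but at most $4D(T)+2$ slots, losing $3/4-2/3=1/12$ each time. Hence
$$R^1(T)\ge P(A)\,\frac{T-4D(T)-2}{12}.\qquad∎$$

### B. Rounding the time-varying quotas

One might try to repair (2) by rounding the training quota up to $b_kn(t)$. This leaves a second problem: revenues recorded while the called agent was poorly informed stay in the caller's mean.

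**Proposition 2.** *Let $\alpha=1$ and $d=5$, so that $z=1/4$ and $\phi=7/8$. Use the quotas $n(t)=\lfloor D(t)\rfloor+1$ and $n_k(t)=b_kn(t)$. There is a constant $c>0$ such that, for every large $T$, some instance with $F_{\max}=2$ and $Y=1$ has $R^1(T)\ge cT^{9/10}/\log T$.*

*Proof.* Let $r=\lfloor D(T^{2/5})\rfloor+1$, and let $W$ be the interval of slots with $n(t)=r$. Since $D'(t)=\Theta(t^{-3/4}\log t)$,
$$r=\Theta(T^{1/10}\log T),\qquad|W|=\Theta(T^{3/10}/\log T).$$
All prices and commissions equal $1$. Agent 1 has an item $o$ with purchase probability $2/r$. Agent 2 has items $g$ and $h$ with probabilities $3/r$ and $1/r$. The users of agent 1 are in the first cell exactly during $W$ and $(T/2,T]$.

Let $A$ be the event that neither $o$ nor $g$ sells in its first $r$ showings, while $h$ sells at least once in each of its first two blocks of $r$ showings. Then $P(A)\to e^{-5}(1-e^{-1})^2>0$.

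On $A$, agent 2 answers every non-training call in $W$ with $h$, and agent 1 chooses $k$ in every exploitation slot in $W$. At the end of $W$, the mean $\bar r_k$ consists of $|W|-3r>D(T)$ showings of $h$. So $k$ is never explored again.

By Hoeffding's inequality and a union bound, outside an event of probability at most $(T+1)e^{-D(T/2)/(2r^2)}=o(1)$, both of the following hold:

* the mean of those showings of $h$ is below $3/(2r)$;
* the mean of the first $s$ showings of $o$ is above $3/(2r)$ whenever $D(T/2)<s\le T$.

Training does not change $\bar r_k$. So, with probability $P(A)-o(1)$, every exploitation slot in $(T/2,T]$ shows $o$ and loses $1/r$. There are $T/2-O(D(T))$ such slots, which proves the claim. ∎

### C. The revenue scale

**Proposition 3.** *For every algorithm and every $T$, some instance with $F_{\max}=2$ and $Y_R=1$ has $R^1(T)\ge T/2-2$.*

*Proof.* Give agent 1 two items of price $T^2$, and give agent 2 one item. First suppose that nothing ever sells. One item of agent 1 is then shown to its users at most $T/2$ times in expectation.

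Now let that item sell with probability $T^{-2}$, so that $Y_R=1$. The two systems can be coupled to agree until the first sale. There are $2T$ users, so a sale occurs with probability at most $2/T$. Agent 1 therefore shows this item to its users at most $T/2+2$ times in expectation, and it loses $1$ in every other slot. ∎

On these instances the right side of (3) is $o(T)$ uniformly. Thus no choice of control functions makes (3) true with $Y_R$ alone.

## VI. Conclusion

The regret bound for CBMR-d in [1] fails as printed, but holds with smaller numerical constants once the quotas are fixed at the horizon and the estimation term is scaled by the revenue range. With fixed quotas, every recorded revenue comes from fully trained agents. A single error variable then controls both levels of the system, and two applications of $(\ast)$ bound the loss in every exploitation slot. The same argument covers CBMR-ind. We have not treated the multi-hop extension in [1, Section V].
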